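# A Short Proof of Finite Convergence for Nested Decomposition of Multi-Stage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge's nested decomposition method solves a multi-stage stochastic linear program with finite distributions and bounded variables in finitely many steps. We give a short proof that uses only linear programming duality. One computation handles both feasibility and optimality cuts, and neither recourse functions nor bases appear. Subproblems may be processed in any order and with any optimal multipliers, provided that all cuts are kept and feasibility cuts come from Phase I programs. The same computation gives Birge's description of the recourse function by linear constraints.

Subject classification: Large scale systems programming; Stochastic programming.

---

Planning under uncertainty over several periods leads to a linear program with one block of variables for every possible history. The nested decomposition method of Birge [1982, 1985] solves the blocks separately, passing decisions forward in time and linear inequalities, or cuts, backward. Its main guarantee is that, for finite distributions and bounded variables, it ends with an optimal solution or a correct report of infeasibility.

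This guarantee is usually proved by studying the recourse functions that the cuts approximate. We work with the slack variables of the subproblems instead. As long as a subproblem is unchanged, any two cuts drawn from it arise from solutions with different sets of positive slacks. This fact gives finiteness, and weak duality gives correctness.

Section 1 states the problem and compares earlier proofs. Section 2 contains the algorithm and the complete convergence proof. Section 3 derives Birge's result on the number of cuts needed to replace a recourse function, and bounds the number of optimality cuts generated under his order of processing. We do not treat the separate partitioning method in Birge's paper.

## 1. Problem Formulation

Arrange the finitely many histories in a rooted tree, with root $1$. Node $j$ has parent $a(j)$ and set of children $C(j)$. It has conditional probability $p_j>0$ given its parent, and total probability $P_j=p_jP_{a(j)}$, where $P_1=1$. The problem is

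$$
\begin{aligned}
\min\quad & \sum_j P_j\,c_jx_j\\
\text{subject to}\quad & A_jx_j=\xi_j+B_{a(j)}x_{a(j)},\qquad x_j\in X_j,\qquad\text{for all } j,
\end{aligned}\tag{1}
$$

where the term $B_{a(j)}x_{a(j)}$ is absent at the root. Each $X_j$ is given by finitely many linear inequalities. In Birge's setting, $X_j$ is a bounded box, the data other than $\xi_j$ depend only on the period, and the periods are independent. We do not assume that a feasible decision at one node has a feasible continuation.

A feasible solution of (1) is called a *plan*. To each plan we attach its expected future costs, defined by $\theta_i=0$ at the leaves and otherwise by

$$
\theta_i=\sum_{j\in C(i)}p_j(c_jx_j+\theta_j).\tag{2}
$$

Multiplying (2) by $P_i$ and adding over $i$ gives

$$
c_1x_1+\theta_1=\sum_jP_j\,c_jx_j.\tag{3}
$$

If (2) holds with $\ge$ in place of equality, then so does (3).

The two-period method is due to Benders [1962] and Van Slyke and Wets [1969]. Birge [1982] builds his extension on a representation theorem of Wets [1966] and a sparsity theorem of Murty [1968], and states finite convergence after his Algorithm 1. The simplest full proofs known to us are that of Birge and Louveaux [2011, Section 6.1] and, for a sampling version in which feasibility cuts are unnecessary, that of Philpott and Guan [2008]. Guigues [2016] includes feasibility cuts in the sampling version. These arguments show by induction that the cuts lie below recursively defined recourse functions, count extreme dual solutions, and then show that the final approximations are exact at the final decisions.

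Our proof needs no recourse functions, and so no dynamic programming principle or convexity. It needs no theory of basic solutions, and it argues once for both kinds of cut. From the earlier proofs we retain the observation that the cuts in one period eventually stop if those in the next period do.

The other ingredients also have precedents. Fischetti, Salvagnin and Zanette [2010] put the two kinds of Benders cut in a common form. Faces are counted in place of vertices, for a single Benders subproblem, in arXiv:2612.32874 [2026, Appendix A.2], which is the closest argument we know to Proposition 1 below. Sums like (3) are standard; see, for example, Leclère [2026, Lemma 3.2]. What we contribute is the reduction of the whole multi-stage theorem to these few steps.

We use duality in the following form. If $\min\{gu: Gu\ge b\}$ is feasible and bounded below, then it has an optimal solution $\bar u$ and a row vector $y$ with

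$$
y\ge0,\qquad yG=g,\qquad y(G\bar u-b)=0 .
$$

Any such $y$ is called a vector of *optimal multipliers*. Equations are written as pairs of inequalities.

## 2. The Nested Decomposition Method and Its Convergence

In this section every $X_j$ is bounded. Given a decision $\bar x_{a(j)}$ at its parent, node $j$ solves

$$
\begin{aligned}
\min\quad & c_jx_j+\theta_j\\
\text{subject to}\quad & A_jx_j=\xi_j+B_{a(j)}\bar x_{a(j)},\qquad x_j\in X_j,\\
& \text{the cuts placed at } j \text{ so far.}
\end{aligned}\tag{4}
$$

At a leaf we impose $\theta_j=0$. At any other node, until some cut bounds $\theta_j$ from below, we omit $\theta_j$ and record its value as $-\infty$. Thus (4) has an optimal solution whenever it is feasible.

Cuts at node $i$ come from *tests*. A test is a linear program with parameter $x_i$,

$$
w(x_i)=\min\{gu: Gu\ge h+Hx_i\},\tag{5}
$$

together with a number $\varepsilon\in\{0,1\}$. The method uses two kinds.

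- The *optimality test* has $\varepsilon=1$. It minimizes $\sum_{j\in C(i)}p_j(c_jx_j+\theta_j)$ subject to the rows of (4) for all children $j$.
- A *feasibility test* has $\varepsilon=0$. It is a Phase I program for one child $j$. Take the rows of (4) that do not involve $\theta_j$, insert nonnegative artificial variables in enough of them to obtain feasibility, and minimize the sum of the artificial variables. The value is positive exactly when (4) is infeasible.

A point $(\bar x_i,\bar\theta_i)$ *fails* a test if $w(\bar x_i)$ is finite and exceeds $\varepsilon\bar\theta_i$, where $0\cdot(-\infty)=0$. Any optimal multipliers $y$ at $\bar x_i$ then define the cut

$$
y(h+Hx_i)\le\varepsilon\theta_i.\tag{6}
$$

For $\varepsilon=0$ this is the feasibility cut (10) of Birge [1982]. For $\varepsilon=1$ the test separates by children, $y$ lists their multipliers weighted by $p_j$, and (6) is his optimality cut (17).

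**Proposition 1.** *Fix a test with $q$ rows. Suppose that each of the points $(x^1,\theta^1),(x^2,\theta^2),\dots$ fails the test and satisfies the cuts obtained from all earlier points. Then there are at most $2^q$ points.*

**Proof.** Let $u^k$ be an optimal solution at $x^k$, let $y^k$ be the multipliers used for the cut, and let $s^k=Gu^k-h-Hx^k\ge0$. For $k<l$,

$$
y^ks^k=0,\qquad y^ks^l=gu^l-y^k(h+Hx^l)\ \ge\ w(x^l)-\varepsilon\theta^l\ >\ 0 .
$$

Hence $s^l$ is positive in some row where $s^k$ is zero. The vectors $s^k$ therefore have distinct supports. ■

We state the algorithm with the order of its operations left free.

**Algorithm 1.**

*Step 0.* Begin with no cuts and no stored solutions.

*Step 1.* Perform any available operation of type (a) or (b). If there is none, stop and return the stored decisions $\bar x$.

(a) Choose a node $j$ without a stored solution, such that $j$ is the root or its parent has one. If (4) is feasible, store an optimal solution $(\bar x_j,\bar\theta_j)$ and repeat Step 1. If it is infeasible and $j$ is the root, stop and report infeasibility. Otherwise go to Step 2 with $i=a(j)$ and a feasibility test for $j$.

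(b) Choose a non-leaf node $i$ such that $i$ and all its children have stored solutions, the children's values $\bar\theta_j$ are finite, and

$$
\bar\theta_i<\sum_{j\in C(i)}p_j(c_j\bar x_j+\bar\theta_j).\tag{7}
$$

Go to Step 2 with the optimality test at $i$.

*Step 2.* Add to node $i$ a cut (6) obtained at $(\bar x_i,\bar\theta_i)$. Discard the stored solutions at $i$ and its descendants, and return to Step 1.

Because of the discarding in Step 2, every stored solution is optimal for its current program (4). In particular, the right side of (7) is $w(\bar x_i)$. So in both cases Step 2 is reached with a point that fails the chosen test and satisfies all earlier cuts at $i$.

Birge's algorithm is one way of making the choices in Step 1. It solves forward until every node is feasible, and it adds optimality cuts in the latest period in which (7) holds.

**Theorem.** *Suppose that the tree is finite and every $X_j$ is bounded. For any choices of operations, optimal solutions and optimal multipliers, Algorithm 1 stops after finitely many steps. It returns an optimal plan if (1) is feasible, and reports infeasibility otherwise.*

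**Proof.** *The algorithm stops.* Suppose that infinitely many cuts are added. Choose a node $i$ that receives infinitely many, in the latest period containing such a node. From some time on, its children receive no cuts. All further cuts at $i$ then come from a fixed finite list of tests, and by Proposition 1 each test supplies finitely many. This is a contradiction. After the last cut, every operation stores a solution at a new node or stops the algorithm.

*Every plan, with $\theta$ defined by (2), satisfies every cut.* We take the cuts in the order in which they were added, and consider a cut at $i$. The plan provides a vector $u$ for the corresponding test: the children's values $(x_j,\theta_j)$ in an optimality test, or $x_j$ with zero artificial variables in a feasibility test. The plan satisfies all earlier cuts, so $Gu\ge h+Hx_i$. In both cases $gu=\varepsilon\theta_i$. Therefore

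$$
y(h+Hx_i)\le yGu=gu=\varepsilon\theta_i .
$$

*The answer is correct.* We have just shown that every plan is feasible for the root program. If that program is infeasible, there is no plan. At the other kind of stop, (a) is unavailable, so all nodes have stored solutions and $\bar x$ is a plan. Operation (b) is also unavailable, so, working up from the leaves, all $\bar\theta_i$ are finite and satisfy (2) with $\ge$. By (3) and optimality at the root, every plan $x$ satisfies

$$
\sum_jP_jc_j\bar x_j\ \le\ c_1\bar x_1+\bar\theta_1\ \le\ c_1x_1+\theta_1\ =\ \sum_jP_jc_jx_j .\qquad ■
$$

Boundedness was used only to ensure that feasible programs (4) have optimal solutions. Also, the validity of a cut at $i$ used only the constraints at proper descendants of $i$. Nodes of one period with identical futures may therefore share cuts, with the same proof.

Some restriction on feasibility cuts is necessary, although Birge's description leaves it implicit. Suppose the root maximizes $x\in[0,2]$, and its child requires $s_1=1-x$ and $s_2=2-x$ with $0\le s_1,s_2\le2$. For each $\lambda\in[0,1]$, combining the two rows gives the valid cut $x\le1+\lambda$. The choices $\lambda=\frac12,\frac14,\dots$ each remove the current point, and the process never ends. Phase I multipliers, as used by Van Slyke and Wets [1969], exclude this behavior. Basic infeasibility certificates would serve equally well, since a fixed system has finitely many of them up to scale and none can be violated after its cut has been added.

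## 3. Bounds on the Number of Cuts

We now recover Proposition 2 of Birge [1982], without the theorems of Wets and Murty. Fix a non-leaf node $i$, and let $m$ be the number of rows of $B_i$. Let $u$ list the decisions at the proper descendants of $i$, and let $\gamma u=\sum_j(P_j/P_i)c_jx_j$ be their expected cost. The recourse function $Q_i(x_i)$ is the infimum of $\gamma u$ subject to the constraints of (1) at those nodes. It equals $+\infty$ when the constraints are inconsistent.

**Proposition 2.** *Suppose that the tree is finite and $Q_i$ never equals $-\infty$. The sets $X_j$ need not be bounded.*

*(i) The condition $\theta_i\ge Q_i(x_i)$ is equivalent to finitely many feasibility cuts $Dx_i\ge d$ and optimality cuts*

$$
\theta_i\ge\rho^k+\pi^kB_ix_i.\tag{8}
$$

*(ii) Fix the parent's decision, and suppose that (4) at node $i$, with these cuts, has an optimal solution. Then the cuts (8) can be replaced by a single convex combination of them, or by at most $m+1$ of them, so that the optimal value is unchanged and every optimal solution remains optimal.*

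**Proof.** (i) The program defining $Q_i$ has the form (5), and every nonzero row of $H$ is a row of $\pm B_i$. Take it as the optimality test. As the feasibility test, take its Phase I program with artificial variables in all rows. Each point with $\theta_i<Q_i(x_i)$ fails one of these two tests. While some such point satisfies the cuts collected so far, add its cut. By Proposition 1 this process ends, and the cuts then imply $\theta_i\ge Q_i(x_i)$. The converse is weak duality.

(ii) Let $(x^*,\theta^*)$ be optimal, and let $\lambda_k\ge0$ be the multipliers of (8) in an optimal dual solution. They sum to one, since $\theta_i$ is free and has cost one. Replace the rows (8) by their combination with weights $\lambda_k$. This relaxes the program, but the same dual solution remains feasible, with multiplier one on the new row. Hence the optimal value is unchanged.

Carathéodory's theorem states that a point in the convex hull of a subset of $R^m$ is a convex combination of at most $m+1$ of its elements. Thus $\sum\lambda_k\pi^k=\sum\mu_k\pi^k$ for convex weights $\mu_k$ supported on at most $m+1$ of the indices with $\lambda_k>0$. At all indices with $\lambda_k>0$ we have $\rho^k=\theta^*-\pi^kB_ix^*$, so also $\sum\lambda_k\rho^k=\sum\mu_k\rho^k$. The selected cuts therefore imply the combined cut, and they too preserve the value. In either case the old optimal solutions remain feasible, and hence optimal. ■

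Birge states the bound $m$, while his proof gives $m+1$. Part (ii) supplies both, the former when $m\ge1$ and cuts may be combined. No such bound is possible in part (i): the recourse function $E|\xi-x|$ has $m=1$ and one more linear piece than $\xi$ has values.

For continuous distributions the same example shows that (i) can fail. The one-cut statement survives whenever $Q_i(x_i)=R(B_ix_i)$ with $R$ finite and convex on $R^m$. Let $F$ be the polyhedron of permitted $x_i$, and let $v$ be the optimal value. The open convex set $\{(z,\theta):\theta>R(z)\}$ is disjoint from the convex set $\{(B_ix,\,v-c_ix):x\in F\}$, so a hyperplane separates them. It is not vertical, because $R$ is finite everywhere. It is therefore the graph of an affine function $\rho+\pi z\le R(z)$ with $c_ix+\rho+\pi B_ix\ge v$ on $F$, which is the required cut.

For Birge's order of processing, optimality cuts can be counted directly in the original variables.

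**Proposition 3.** *Suppose that the tree is finite and every $X_j$ is a bounded box. Suppose that (b) is performed at $i$ only when all proper descendants of $i$ have stored solutions and (b) is available at none of them. If those descendants have $N$ decision variables in total, then $i$ receives at most $3^N$ optimality cuts.*

**Proof.** Let $K$ be the set of pairs $(x_i,u)$ satisfying the constraints at the proper descendants. Write the $k$th optimality cut as $\theta_i\ge\varphi_k(x_i)$, and let $z^k=(x^k,u^k)\in K$ and $\theta^k$ be the values stored when it is added. The affine function $f_k(x_i,u)=\gamma u-\varphi_k(x_i)$ is nonnegative on $K$, by the validity argument in the Theorem.

Since (b) is unavailable below $i$, applying (3) to the subtree of each child shows that $\gamma u^k$ is at most the right side of (7). That right side equals $\varphi_k(x^k)$, so $f_k(z^k)=0$. For $l>k$,

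$$
\varphi_k(x^l)\le\theta^l<\varphi_l(x^l)=\gamma u^l,
$$

so $f_k(z^l)>0$.

If $u^k$ and $u^l$ had the same variables at the same bounds, then $z^k+\delta(z^k-z^l)$ would lie in $K$ for small $\delta>0$, and $f_k$ would be negative there. The patterns are therefore distinct. Each variable is at its lower bound, at its upper bound, or strictly between them, which gives at most $3^N$ patterns. ■

This bound does not count feasibility cuts, whose finiteness comes from the Theorem.

## 4. Summary

For finite distributions and bounded variables, the convergence of nested decomposition follows from three facts. A fixed test never produces two cuts with the same slack pattern, every plan satisfies every cut, and the stopping inequalities add up to a certificate of optimality. The argument covers both kinds of cut, any order of processing, and nonbasic optimal multipliers. The first fact also yields the finite linear description of the recourse function.

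## REFERENCES

arXiv:2612.32874. 2026. GPU-Accelerated Benders Decomposition with Optimal Transport Subproblems. Preprint.

Benders, J.F. 1962. Partitioning Procedures for Solving Mixed-Variables Programming Problems. *Numerische Mathematik* 4, 238–252.

Birge, J.R. 1982. Decomposition and Partitioning Methods for Multi-Stage Stochastic Linear Programs. Technical Report 82-6, Department of Industrial and Operations Engineering, The University of Michigan.

Birge, J.R. 1985. Decomposition and Partitioning Methods for Multistage Stochastic Linear Programs. *Opns. Res.* 33, 989–1007.

Birge, J.R. and F. Louveaux. 2011. *Introduction to Stochastic Programming*, 2nd ed. Springer, New York.

Fischetti, M., D. Salvagnin and A. Zanette. 2010. A Note on the Selection of Benders' Cuts. *Math. Program.* 124, 175–182.

Guigues, V. 2016. Convergence Analysis of Sampling-Based Decomposition Methods for Risk-Averse Multistage Stochastic Convex Programs. *SIAM J. Optim.* 26, 2468–2494.

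Leclère, V. 2026. SDDP Has Polynomial Iteration Complexity in the Horizon. Preprint, arXiv:2610.12713.

Murty, K.G. 1968. Linear Programming under Uncertainty: A Basic Property of the Optimal Solution. *Z. Wahrsch. Verw. Geb.* 10, 284–288.

Philpott, A.B. and Z. Guan. 2008. On the Convergence of Stochastic Dual Dynamic Programming and Related Methods. *Opns. Res. Letters* 36, 450–455.

Van Slyke, R. and R. Wets. 1969. L-Shaped Linear Programs with Applications to Optimal Control and Stochastic Programming. *SIAM J. Appl. Math.* 17, 638–663.

Wets, R. 1966. Programming under Uncertainty: The Solution Set. *SIAM J. Appl. Math.* 14, 1143–1151.
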